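# Sequential Henig proper subdifferential calculus for epi-closed mappings: sharp bounds on the scalarizing functionals

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sequential Henig sum rule of Moustaid, Laghdir, Dali and Rikouane scalarizes all summands by one fixed strictly positive functional, and it requires them to be strict star lower semicontinuous. We determine when closedness of the epigraphs is enough. Let $X$ be a reflexive Banach space of dimension at least three, and let $Z$ be a Banach space ordered by a nontrivial closed convex cone admitting a strictly positive functional. We prove that the rule holds for all epi-closed convex mappings from $X$ to $Z$ if and only if either $Z$ is finite-dimensional, or $X$ is finite-dimensional and the cone has a weakly compact base. For $Z=\ell^p$ or $L^p[0,1]$ with the usual order and $1<p<\infty$, we find exactly what a sum of $m$ mappings requires. One fixed functional suffices if $\dim X\le2$, and one convergent sequence of functionals is needed and suffices if $3\le\dim X<\infty$. If $X$ is reflexive and infinite-dimensional, then $m$ convergent sequences suffice, and their terms can be forced to be linearly independent.

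## 1 Introduction

Sequential calculus rules replace a constraint qualification by a passage to the limit (see Hiriart-Urruty–Phelps [10], Thibault [14] and Boţ–Csetnek–Wanka [1]). They have been carried over to vector optimization by scalarization (see [2, 9]). Moustaid–Laghdir–Dali–Rikouane [11, Theorem 5] obtained such a rule for the Henig proper subdifferential of $f_1+\dots+f_m+g\circ h$, with values in an ordered normed space $Z$, and applied it to fractional programming.

Two closedness assumptions appear in their theorem. The mapping $h$ only has a closed epigraph. The mappings $f_i$ and $g$ must be *strict star lower semicontinuous*, that is, all their strictly positive scalarizations must be lower semicontinuous. In return, a single strictly positive functional serves for every summand and every term of the sequence.

It is natural to try to assume closed epigraphs throughout. Between finite-dimensional spaces, a scalarization of an epi-closed convex mapping can fail to be lower semicontinuous (see [3]). However, this does not happen for functionals in the relative interior of the dual cone (see Pennanen [12, Corollary 7.4] and Gissler–Hoheisel [8]), so these examples do not affect the Henig rule. We know of no earlier result that decides the question for infinite-dimensional $Z$.

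Firstly, for reflexive $X$ with $\dim X\ge3$, we classify the ordered Banach spaces in which the improvement is possible (Theorem 3). Under the standing assumptions of Section 2, it is possible exactly when $\dim Z<\infty$, or when $\dim X<\infty$ and the cone has a weakly compact base. In these cases the two closedness assumptions coincide. In every other case we construct a counterexample with two summands, one of which is continuous on its closed domain.

Secondly, we let the functional vary along the sequence and from one summand to another, and we ask how much of this freedom is needed. For $Z=\ell^p$ or $L^p[0,1]$ with the usual order, $1<p<\infty$, and reflexive $X$, Theorems 3–6 give a complete answer for sums of $m$ epi-closed convex mappings.

| $\dim X$ | Always sufficient | Not sufficient in general |
|---|---|---|
| at most $2$ | one fixed functional | |
| finite, at least $3$ | one sequence of functionals | one fixed functional |
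| infinite | $m$ sequences of functionals | $m-1$ sequences, even with linear combinations |

Section 2 fixes the notation and collects the tools. Section 3 contains the classification. Section 4 proves the upper and lower bounds in the table and ends with an explicit example in $\ell^2$.

## 2 Preliminaries and basic definitions

Throughout, $X$ is a real reflexive Banach space, $Z$ is a real Banach space, and $K\ne\{0\}$ is a closed convex cone in $Z$. We write $z\le w$ for $w-z\in K$ and put
$$K^*=\{z^*\in Z^*: z^*\ge0\text{ on }K\},\qquad K^\#=\{z^*\in Z^*: z^*>0\text{ on }K\setminus\{0\}\}.$$
We assume $K^\#\neq\emptyset$, so $K$ is pointed.

The cone $K$ has a *weakly compact base* if $\{k\in K:z_0^*(k)=1\}$ is weakly compact for some $z_0^*\in K^\#$. In that case each $z^*\in K^\#$ has a positive minimum on this bounded set. Hence there is a constant $C$, depending on $z^*$, such that
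$$\|k\|\le C\,z^*(k)\qquad(k\in K).\tag{1}$$

For $f:X\to Z\cup\{+\infty_Z\}$, let $\operatorname{dom}f=f^{-1}(Z)$ and $\operatorname{epi}f=\{(x,z)\in X\times Z:f(x)\le z\}$. We denote by $\Gamma(X,Z)$ the class of proper, $K$-convex and epi-closed mappings, that is, those whose epigraph is nonempty, convex and closed.

For $z^*\in K^*$, the function $z^*\circ f$ is taken to be $+\infty$ outside $\operatorname{dom}f$. The mapping $f$ is *strict star lower semicontinuous* if $z^*\circ f$ is lower semicontinuous for every $z^*\in K^\#$. Such a mapping is epi-closed, because $K^\#$ is dense in $K^*$.

For a function $\varphi$ finite at $\bar x$ and $\epsilon\ge0$, we write $x^*\in\partial_\epsilon\varphi(\bar x)$ if
$$\varphi(x)\ge\varphi(\bar x)+\langle x^*,x-\bar x\rangle-\epsilon\quad\text{for all }x,$$
and we put $\partial=\partial_0$. The $\epsilon$-normals to a set are the $\epsilon$-subgradients of its indicator function.

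An operator $A\in L(X,Z)$ belongs to the *Henig proper subdifferential* $\partial^pf(\bar x)$ if there is a convex cone $\hat K\ne Z$ with $K\setminus\{0\}\subset\operatorname{int}\hat K$ such that
$$f(x)-f(\bar x)-A(x-\bar x)\notin-\hat K\setminus\{0\}\qquad(x\in\operatorname{dom}f).$$
We use it only through the following result (see El Maghri–Laghdir [5]).

**Theorem 1.** *Let $f$ be $K$-convex and $\bar x\in\operatorname{dom}f$. Then $A\in\partial^pf(\bar x)$ if and only if $z^*\circ A\in\partial(z^*\circ f)(\bar x)$ for some $z^*\in K^\#$.*

We also need the scalar sequential sum rule (see [10] and [3, Theorem 2.3.10]).

**Theorem 2.** *Let $\varphi_1,\dots,\varphi_m$ be proper, convex and lower semicontinuous on a reflexive Banach space, and finite at $\bar w$. If $w^*\in\partial(\sum_i\varphi_i)(\bar w)$, then there are $\epsilon_n\to0$ and $w_{i,n}^*\in\partial_{\epsilon_n}\varphi_i(\bar w)$ with $\sum_iw^*_{i,n}\to w^*$ in norm.*

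**Definition 1.** Let $f_1,\dots,f_m\in\Gamma(X,Z)$ and $\bar x\in\bigcap_i\operatorname{dom}f_i$. A *representation* of $A\in L(X,Z)$ at $\bar x$ consists of $z^*\in K^\#$, numbers $\epsilon_n\ge 0$, and functionals
$$z^*_{i,n}\in K^*,\qquad x^*_{i,n}\in\partial_{\epsilon_n}(z^*_{i,n}\circ f_i)(\bar x)$$
such that $\epsilon_n\to0$ and, in norm,
$$z^*_{i,n}\to z^*\quad(i=1,\dots,m),\qquad \sum_{i=1}^m x^*_{i,n}\to z^*\circ A .$$
It is *common* if $z^*_{1,n}=\dots=z^*_{m,n}$ for all $n$. It is *fixed* if $z^*_{i,n}=z^*$ for all $i$ and $n$.

Adding the $\epsilon_n$-subgradient inequalities and passing to the limit, we see that every representation gives
$$z^*\circ A\in\partial\Big(z^*\circ\sum_if_i\Big)(\bar x),\tag{2}$$
and hence $A\in\partial^p(\sum_if_i)(\bar x)$. Only the converse is at issue.

For any proper $\varphi$ finite at $\bar x$, the relation $(x^*,r)\in\operatorname{epi}\varphi^*$ means that $\epsilon:=r+\varphi(\bar x)-\langle x^*,\bar x\rangle\ge0$ and $x^*\in\partial_\epsilon\varphi(\bar x)$. Thus, for $g=0$ and $h=0$, the conclusion of [11, Theorem 5] says exactly that the elements of $\partial^p(\sum_if_i)(\bar x)$ are the operators with a fixed representation.

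The last preliminary result describes the lower semicontinuous hull $\operatorname{cl}(y^*\circ f)$ when $X$ is finite-dimensional.

**Lemma 1.** *Let $\dim X<\infty$, $f\in\Gamma(X,Z)$, $a\in\operatorname{ri}\operatorname{dom}f$ and $x\in\operatorname{cl}\operatorname{dom}f$. For $0<t\le\frac12$ put*
$$x_t=(1-t)x+ta,\qquad E(t)=\frac{f(x_t)-tf(a)}{1-t}.$$

1. *$E(t)$ increases as $t\downarrow0$.*
2. *$\operatorname{cl}(y^*\circ f)(x)=\sup_t y^*(E(t))$ for every $y^*\in K^*$.*
3. *A vector $w\in Z$ is an upper bound of $E$ if and only if $(x,w)\in\operatorname{epi}f$.*

*Proof.* The points $x_t$ lie in $\operatorname{dom}f$. For $s<t$ we have $x_t=\theta x_s+(1-\theta)a$ with $\theta=(1-t)/(1-s)$, and the corresponding convexity inequality is $E(t)\le E(s)$.

Assertion 2 follows from the formula $\operatorname{cl}\varphi(x)=\lim_{t\downarrow0}\varphi(x_t)$, valid for proper convex $\varphi$ and $a\in\operatorname{ri}\operatorname{dom}\varphi$ [13, Theorem 7.5].

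If $E(t)\le w$ for all $t$, then $(x_t,(1-t)w+tf(a))\in\operatorname{epi}f$, and closedness gives $(x,w)\in\operatorname{epi}f$. Conversely, if $x\in\operatorname{dom}f$, convexity gives $E(t)\le f(x)$. ∎

## 3 Sequential Henig sum rule with a fixed scalarizing functional

If every $z^*\in K^\#$ defines a bounded base, then $K$ has a weakly compact base (see Casini–Miglierina–Polyrakis–Xanthos [4, proof of Proposition 4.4]). We need a stronger statement, in which functionals are compared only with each other and not with the norm. The construction of a non-attaining functional below is in the spirit of Fonf's work on thin boundaries [7].

**Lemma 2.** *If $K$ has no weakly compact base, then there are $z^*\in K^\#$, $y_0^*\in K^*$ and $k_j\in K$ $(j\ge1)$ such that $y_0^*(k_j)=1$ and $z^*(k_j)\to0$.*

*Proof.* Suppose that there are none. Then, on $K$, every element of $K^*$ is dominated by a multiple of any given element of $K^\#$. Fix $z_0^*\in K^\#$ and put $B=\{k\in K:z_0^*(k)=1\}$. We show that $B$ is weakly compact.

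Every $v\in Z^*$ with $c:=\sup_Bv<\infty$ attains this supremum. Otherwise $cz_0^*-v$ would belong to $K^\#$ and have infimum $0$ on $B$, so no multiple of it would dominate $z_0^*$.

Let $V\subset Z^*$ be the space of functionals bounded on $B$, and put $|v|=\sup_{b\in B}|v(b)|$. Then $V\supset K^*$. Since $K$ is closed and pointed, $V$ separates the points of $Z$, so it is weak\* dense.

We claim that $|v|\le C\|v\|$ on $V$ for some $C$. If not, $V$ contains functionals $v$ of arbitrarily small norm with $\sup_Bv=1$. Starting from $s_0=0$, we construct $s_n\in V$ with $\sup_Bs_n=1-2^{-n}$.

Given $s_n$, choose $b_n\in B$ with $s_n(b_n)>1-2^{1-n}$, and put $M_n=\max\{1,\|b_0\|,\dots,\|b_n\|\}$. Choose $v\in V$ with
$$\sup_Bv=1,\qquad (1+|s_n|)\,\|v\|\le4^{-n}/M_n.$$
The continuous function $t\mapsto\sup_B(s_n+tv)$ equals $1-2^{-n}$ at $t=0$ and is at least $1$ at $t=1+|s_n|$. Take an intermediate $t$ at which it equals $1-2^{-n-1}$, and set $s_{n+1}=s_n+tv$.

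The sequence $(s_n)$ converges to some $s\in Z^*$, and $\|s-s_n\|\le2\cdot4^{-n}/M_n$. For each $b\in B$ and large $n$,
$$s(b)\le1-2^{-n}+2\cdot4^{-n}\|b\|<1,$$
whereas $s(b_n)\to1$. So $s$ does not attain its finite supremum on $B$. This contradiction proves the claim.

By the claim, the intersection of $V$ with the unit ball of $Z^*$ is
$$\{v:\|v\|\le1,\ |v(b)|\le C\text{ for all }b\in B\},$$
which is weak\* closed. The Krein–Šmulian theorem shows that $V$ is weak\* closed, so $V=Z^*$. Thus $B$ is bounded, closed and convex, and every functional attains its supremum on $B$. By James's theorem, $B$ is weakly compact. ∎

We can now state the classification.

**Theorem 3.** *Let $\dim X\ge3$. The following assertions are equivalent.*

*(a) For all $m\ge2$, all $f_1,\dots,f_m\in\Gamma(X,Z)$ and all $\bar x\in\bigcap_i\operatorname{dom}f_i$, every $A\in\partial^p(\sum_if_i)(\bar x)$ has a fixed representation.*

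*(b) The same holds for $m=2$ whenever $f_2$ has a closed domain and is continuous on it.*

*(c) Every $f\in\Gamma(X,Z)$ is strict star lower semicontinuous.*

*(d) Either $\dim Z<\infty$, or $\dim X<\infty$ and $K$ has a weakly compact base.*

*Proof.* The implication (c)⇒(a) follows from Theorems 1 and 2, as in [11], and (a)⇒(b) is trivial.

**(d)⇒(c).** Let $f\in\Gamma(X,Z)$ and $z^*\in K^\#$.

Suppose first that $\dim Z<\infty$, and let $x_n\to x$ with $z^*(f(x_n))\le c$. If $(f(x_n))$ has a cluster point $w$, then $f(x)\le w$ and so $z^*(f(x))\le c$. Otherwise $\rho_n=\|f(x_n)\|\to\infty$, and we may assume that $f(x_n)/\rho_n\to d$, where $\|d\|=1$ and $z^*(d)\le0$. For $a\in\operatorname{dom}f$,
$$(1-\rho_n^{-1})(a,f(a))+\rho_n^{-1}(x_n,f(x_n))\longrightarrow(a,f(a)+d).$$
The limit lies in $\operatorname{epi}f$. Hence $d\in K\setminus\{0\}$, which contradicts $z^*(d)\le0$.

Suppose next that $\dim X<\infty$ and $K$ has a weakly compact base. Let $\operatorname{cl}(z^*\circ f)(x)<\infty$. By Lemma 1 and (1), the increasing family $E(t)$ is Cauchy as $t\downarrow0$. Its limit $w$ is an upper bound of $E$, so
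$$z^*(f(x))\le z^*(w)=\operatorname{cl}(z^*\circ f)(x).$$

**(b)⇒(d).** Assume that (d) fails. There are two cases. A counterexample has to exclude *every* strictly positive functional, so in both cases $f_2$ is designed to force any functional satisfying (2) to behave badly on $f_1$.

*Case 1: $K$ has no weakly compact base.* Take $z^*$, $y_0^*$ and $(k_j)$ from Lemma 2, and fix $k_0\in K\setminus\{0\}$. After passing to a subsequence, $\sum_{j\ge1}z^*(k_j)\le z^*(k_0)$. Choose $\delta_j>0$ with $\sum_j\delta_j\|k_j\|<\infty$.

Let $r,s,t$ be the values at $x\in X$ of three linearly independent continuous functionals, and let $e_1,e_2,e_3\in X$ be biorthogonal to these functionals. Define
$$
\begin{aligned}
f_1(x)&=\sum_{j\ge1}(s-jt)_+\,k_j &&\text{if } t>0,\text{ or if } t=0\text{ and }s\le0,\\
f_2(x)&=(r-2s)k_0-\sum_{j\ge1}\min\{r,\delta_j\}\,k_j&&\text{if } r\ge0\text{ and }t=0,
\end{aligned}\tag{3}
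$$
with the value $+\infty_Z$ elsewhere. The first sum has finitely many nonzero terms at each point of its domain, and the second converges uniformly. Both mappings are $K$-convex, and $f_2$ is continuous on its closed domain.

To see that $f_1$ is epi-closed, let $(x,w)$ lie in the closure of $\operatorname{epi}f_1$. Then $t\ge0$ and $w\ge\sum_{j\le N}(s-jt)_+k_j$ for every $N$. If $t=0$ and $s>0$, this gives $y_0^*(w)\ge Ns$ for all $N$, which is impossible. Hence $x\in\operatorname{dom}f_1$ and $w\ge f_1(x)$.

The domain of $f_1+f_2$ is $\{r\ge0,\ s\le0,\ t=0\}$. On this set,
$$z^*(f_1(x)+f_2(x))\ge r\Big(z^*(k_0)-\sum_{j\ge1}z^*(k_j)\Big)-2s\,z^*(k_0)\ge0 .$$
By Theorem 1, $0\in\partial^p(f_1+f_2)(0)$.

Suppose that $A=0$ has a fixed representation at $0$ with functional $y^*\in K^\#$, and put $\sigma=\sum_{j\ge1}y^*(k_j)$. Apply (2) at the point $re_1$, divide by $r$ and let $r\downarrow0$. Monotone convergence gives
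$$\sigma\le y^*(k_0).$$
Next use the $\epsilon_n$-subgradient inequality for $y^*\circ f_1$ at $e_2+te_3$ with $t\downarrow0$, and the one for $y^*\circ f_2$ at $e_2$. They give
$$\langle x^*_{1,n},e_2\rangle\le\sigma+\epsilon_n,\qquad\langle x^*_{2,n},e_2\rangle\le-2y^*(k_0)+\epsilon_n .$$
Adding and letting $n\to\infty$, we obtain $0\le\sigma-2y^*(k_0)\le-y^*(k_0)<0$, a contradiction.

*Case 2: $\dim X=\dim Z=\infty$, and some $z_0^*\in K^\#$ defines a weakly compact base.* Choose normalized basic sequences $(b_j)$ in $\ker z_0^*$ and $(e_j)$ in $X$. Extend their coefficient functionals to bounded sequences $(b_j^*)$ in $Z^*$ and $(e_j^*)$ in $X^*$. Let $Z_0$ be the closed span of $(b_j)$, and let $X_0=\bigcap_j\ker e_{2j}^*$.

By (1), the functional $z^*=z_0^*-\eta\sum_j2^{-j}b_j^*$ lies in $K^\#$ for small $\eta>0$. Choose $k_0\in K$ with $z^*(k_0)=\eta$. Then $z^*(2^jb_j+k_0)=0$ for all $j$. Define
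$$
\begin{aligned}
f_1(x)&=z &&\text{if } z\in Z_0\text{ and } e^*_{2j}(x)=4^{-j}b_j^*(z)\text{ for all }j,\\
f_2(x)&=\sum_{j\ge1}4^{-j}e^*_{2j-1}(x)\,(2^jb_j+k_0)&&\text{if } x\in X_0,
\end{aligned}
$$
with the value $+\infty_Z$ elsewhere. The vector $z$ is unique when it exists. Both mappings are linear on their domains, and $f_2$ is continuous on the closed subspace $X_0$.

To see that $f_1$ is epi-closed, let $x_l\to x$ and $f_1(x_l)+q_l\to w$ with $q_l\in K$. Since $z_0^*$ vanishes on $Z_0$, the numbers $z_0^*(q_l)$ are bounded. A subsequence of $(q_l)$ therefore converges weakly to some $q\in K$. Along it, $f_1(x_l)$ converges weakly to $w-q\in Z_0$. The equations defining $f_1$ pass to the limit, so $f_1(x)=w-q\le w$.

The function $z^*\circ(f_1+f_2)$ vanishes on its domain $X_0$. Hence $0\in\partial^p(f_1+f_2)(0)$.

Suppose that $A=0$ has a fixed representation at $0$ with functional $y^*\in K^\#$. Applying (2) at $\pm e_{2j-1}$ gives $y^*(2^jb_j)=-y^*(k_0)$. Since $f_1(2^{-j}e_{2j})=2^jb_j$, we obtain
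$$-y^*(k_0)\ge2^{-j}\langle x^*_{1,n},e_{2j}\rangle-\epsilon_n .$$
Letting $j\to\infty$ gives $\epsilon_n\ge y^*(k_0)>0$ for every $n$, a contradiction. ∎

Both counterexamples use only the pointwise convergence of $x^*_{1,n}+x^*_{2,n}$, so nets and weak\* limits would not restore the rule.

## 4 Number of scalarizing functionals for sums of $m$ epi-closed mappings

We begin with upper bounds. The first assertion below comes from the standard passage to epigraphs (see [14, 1]). The second rests on Lemma 1.

**Theorem 4.** *Let $Z$ be reflexive, $f_1,\dots,f_m\in\Gamma(X,Z)$ and $\bar x\in\bigcap_i\operatorname{dom}f_i$. Then every $A\in\partial^p(\sum_if_i)(\bar x)$ has a representation. If $\dim X<\infty$, it has a common representation.*

*Proof.* By Theorem 1, some $z^*\in K^\#$ satisfies (2). In $X\times Z^m$ consider the closed convex sets
$$C_i=\{(x,z_1,\dots,z_m):(x,z_i)\in\operatorname{epi}f_i\}.$$
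The functional $(z^*\circ A,-z^*,\dots,-z^*)$ is normal to $\bigcap_iC_i$ at $(\bar x,f_1(\bar x),\dots,f_m(\bar x))$.

In $C_i$ the variables $z_j$ with $j\ne i$ are free, and $z_i$ may be increased. So an $\epsilon$-normal to $C_i$ at this point has the form $(x_i^*,0,\dots,-z_i^*,\dots,0)$, where $z_i^*\in K^*$ and $x_i^*\in\partial_\epsilon(z_i^*\circ f_i)(\bar x)$. Theorem 2, applied to the indicator functions of the $C_i$, gives a representation.

Now let $\dim X<\infty$ and $F(x_1,\dots,x_m)=\sum_if_i(x_i)$. We first show that $F$ is epi-closed. If $(x_1,\dots,x_m,w)$ lies in the closure of $\operatorname{epi}F$, then $x_i\in\operatorname{cl}\operatorname{dom}f_i$ and
$$\sum_i\operatorname{cl}(y^*\circ f_i)(x_i)\le y^*(w)\qquad(y^*\in K^*).$$
Let $E_i$ be the family of Lemma 1 for $f_i$ and $x_i$. By assertion 2 and the bipolar theorem, $\sum_iE_i(t_i)\le w$ for all $t_1,\dots,t_m$. Assertion 3 allows us to replace $E_i(t_i)$ by $f_i(x_i)$, one index at a time. Thus $F(x_1,\dots,x_m)\le w$.

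Let $\Delta$ be the diagonal of $X^m$. The functional $(z^*\circ A,0,\dots,0,-z^*)$ is normal to $\operatorname{epi}F\cap(\Delta\times Z)$ at $(\bar x,\dots,\bar x,\sum_if_i(\bar x))$. The $\epsilon$-normals to $\Delta\times Z$ are the functionals $(u_1^*,\dots,u_m^*,0)$ with $\sum_iu_i^*=0$.

Theorem 2 therefore gives $\epsilon_n\to0$ and $\epsilon_n$-normals $(x^*_{1,n},\dots,x^*_{m,n},-z_n^*)$ to $\operatorname{epi}F$ with $z_n^*\to z^*$ and $\sum_ix^*_{i,n}\to z^*\circ A$. As before, $z_n^*\in K^*$. Varying only the variable $x_i$ shows that $x^*_{i,n}\in\partial_{\epsilon_n}(z_n^*\circ f_i)(\bar x)$. ∎

**From now on, $Z=\ell^p$ or $Z=L^p[0,1]$ with $1<p<\infty$, and $K$ is the usual positive cone.** This cone contains a normalized weakly null sequence, so by (1) it has no weakly compact base. By Theorem 3, fixed representations need not exist when $\dim X\ge3$.

For the lower bound we need a form of von Neumann's observation that dense operator ranges can meet trivially (see Fillmore–Williams [6]).

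**Lemma 3.** *For every $N$ there are bounded self-adjoint operators $U_1,\dots,U_N$ on $H=L^2(\mathbb R)$ such that $\sum_\nu U_\nu\xi_\nu=0$ implies $\xi_1=\dots=\xi_N=0$.*

*Proof.* Let $G$ be convolution with $e^{-t^2}$. It is bounded, self-adjoint and injective, and its range consists of real analytic functions. Let $M_\nu$ be multiplication by $\operatorname{sgn}(t-\nu)$, and put $U_\nu=M_\nu GM_\nu$.

Suppose that $\sum_\nu U_\nu\xi_\nu=0$, and put $\varphi_\nu=GM_\nu\xi_\nu$. On the intervals $(\mu-1,\mu)$ and $(\mu,\mu+1)$ we obtain two identities $\sum_\nu\pm\varphi_\nu=0$, which differ only in the sign of $\varphi_\mu$. By analyticity both hold on $\mathbb R$. Hence $\varphi_\mu=0$, and so $\xi_\mu=0$. ∎

**Theorem 5.** *Let $\dim X=\infty$ and $m\ge2$. There are $f_1,\dots,f_m\in\Gamma(X,Z)$, each linear on its domain, with the following properties.*

1. *$\partial^p(\sum_if_i)(0)=L(X,Z)$.*
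2. *If $z_1^*,\dots,z_m^*\in K^*\setminus\{0\}$ and each $z_i^*\circ f_i$ has a continuous affine minorant, then $z_1^*,\dots,z_m^*$ are linearly independent.*

*Consequently, in every representation at $0$, the functionals $z^*_{1,n},\dots,z^*_{m,n}$ are linearly independent for all large $n$.*

*Proof.* As an ordered Banach space, $Z$ is isomorphic to $Y^{m+1}$, where $Y$ is a copy of $Z$. For $h\in Y$ and $d\in\mathbb R^{m+1}$, write $h\otimes d=(d_0h,\dots,d_mh)$.

Choose linearly independent vectors $a_1,\dots,a_m\in\mathbb R^{m+1}$ with strictly positive entries, and a vector $c\ne0$ orthogonal to all of them. For each $i$, choose a basis $c_{i,1},\dots,c_{i,m}$ of $a_i^\perp$ with $c_{i,1}=c$. Put
$$Z_i=\Big\{z\in Y^{m+1}:\sum_{l=0}^ma_{i,l}z_l=0\Big\}.$$
Each $z\in Z_i$ is uniquely of the form $\sum_jh_j\otimes c_{i,j}$, and the $h_j\in Y$ depend linearly and continuously on $z$.

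If $z\in Z_i$ and $z\le w$, then for every $l$,
$$0\le a_{i,l}(w_l-z_l)\le\sum_{l'}a_{i,l'}(w_{l'}-z_{l'})=\sum_{l'}a_{i,l'}w_{l'} .$$
Hence there is a constant $C$ such that
$$z\in Z_i,\quad z\le w\quad\Longrightarrow\quad\|z\|\le C\|w\|.\tag{4}$$

Take a bounded injective operator $T:Y\to H$ with dense range, and a bounded injective operator $S:H\to X$. For instance, use diagonal operators with weights $2^{-j}$ relative to a normalized Schauder basis of $Y$, an orthonormal basis of $H$ and a normalized basic sequence in $X$. Take $m^2$ operators $U_{i,j}$ from Lemma 3 and define
$$J_i:Z_i\to X,\qquad J_i\Big(\sum_jh_j\otimes c_{i,j}\Big)=S\sum_jU_{i,j}Th_j .$$
By Lemma 3, each $J_i$ is injective, and the ranges of different $J_i$ meet only at $0$. Let $f_i=J_i^{-1}$ on $J_i(Z_i)$ and $f_i=+\infty_Z$ elsewhere.

Suppose that $(J_iz_n,w_n)\to(x,w)$ with $z_n\in Z_i$ and $z_n\le w_n$. By (4) and reflexivity, $(z_n)$ has a weak cluster point $z\in Z_i$. Then $J_iz=x$ and $z\le w$. Thus $f_i\in\Gamma(X,Z)$. The domain of $\sum_if_i$ is $\{0\}$, which gives assertion 1.

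For assertion 2, suppose that $z_i^*\circ f_i-x_i^*$ is bounded below, where $x_i^*\in X^*$. The linear functional $z_i^*-x_i^*\circ J_i$ is then bounded below on $Z_i$, so it vanishes there.

For $d\in\mathbb R^{m+1}$, let $z_i^*[d]\in Y^*$ be the functional $h\mapsto z_i^*(h\otimes d)$. With $\xi_i=S^*x_i^*\in H$, we have shown that
$$z_i^*[c_{i,j}]=T^*U_{i,j}\xi_i\qquad(j=1,\dots,m).\tag{5}$$

Assume that $\sum_it_iz_i^*=0$ for some real numbers $t_i$. Evaluating at $d=c$ gives $T^*\sum_iU_{i,1}(t_i\xi_i)=0$. Since $T^*$ is injective, Lemma 3 gives $t_i\xi_i=0$ for every $i$. By (5),
$$t_iz_i^*[d]=0\qquad\text{for all } d\in a_i^\perp .$$
Now fix $i$, and choose $d\notin a_i^\perp$ orthogonal to all $a_l$ with $l\ne i$. Evaluating $\sum_lt_lz_l^*=0$ at this $d$ gives $t_iz_i^*[d]=0$ as well. Hence $t_iz_i^*=0$, and so $t_i=0$.

Finally, in a representation, each $z^*_{i,n}\circ f_i$ has the affine minorant $x^*_{i,n}-\epsilon_n$, and $z^*_{i,n}\ne0$ for large $n$. ∎

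The remaining case shows that the assumption $\dim X\ge3$ in Theorem 3 cannot be lowered.

**Theorem 6.** *Let $\dim X\le2$, $f_1,\dots,f_m\in\Gamma(X,Z)$ and $\bar x\in\bigcap_i\operatorname{dom}f_i$. Then every $A\in\partial^p(\sum_if_i)(\bar x)$ has a fixed representation.*

*Proof.* After translating and subtracting affine mappings, we may assume that $\bar x=0$, $A=0$ and $f_i(0)=0$. Put $f=\sum_if_i$ and $D=\operatorname{dom}f$. Choose $z^*\in K^\#$ with $z^*\circ f\ge0$. For $y\in K^*$ define the convex function
$$\Phi_y=\sum_i\operatorname{cl}(y\circ f_i).$$

An increasing family $E(t)$, $0<t\le\frac12$, in $Z$ converges in norm to its supremum if it is norm bounded. Otherwise it has no upper bound, and by the uniform boundedness principle some positive functional is unbounded on it. Lemma 1 therefore gives three facts.

- For $y\in K^*$, we have $\operatorname{cl}(y\circ f_i)=y\circ f_i$ on $\operatorname{dom}f_i$.
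- For each $x$, the map $y\mapsto\Phi_y(x)\in(-\infty,+\infty]$ is additive and positively homogeneous.
- For each $x\notin D$, there is $y\in K^*$ with $\Phi_y(x)=+\infty$.

Taking $y=z^*+\sum_nc_ny_n$ with suitable $y_n\in K^*$ and small $c_n>0$, we deduce that
$$\text{for every countable } N\subset X\setminus D\text{ there is } y\in K^\#\text{ with }\Phi_y=+\infty\text{ on }N.\tag{6}$$

It is enough to find $y\in K^\#$ with $\Phi_y\ge0$. Indeed, Theorem 2 then applies to the functions $\operatorname{cl}(y\circ f_i)$. They minorize $y\circ f_i$ and vanish at $0$, so their $\epsilon$-subgradients at $0$ are $\epsilon$-subgradients of $y\circ f_i$.

If $\Phi_{z^*}\ge0$, we are done. So let $\Phi_{z^*}(d)<0$ for some $d$, necessarily nonzero. The convex set $\widetilde D=\bigcap_i\operatorname{cl}\operatorname{dom}f_i$ contains the domain of every $\Phi_y$. If it had an interior point $a$, then the segment $(d,a]$ would lie in $D$, and
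$$\Phi_{z^*}(d)=\lim_{t\downarrow0}z^*\big(f(d+t(a-d))\big)\ge0 .$$
So $\widetilde D$ has empty interior. Since $\dim X\le2$, it lies in the line $\mathbb Rd$. Moreover $\Phi_{z^*}<0$ on $(0,d]$, so $D\subset\{sd:s\le0\}$.

If $D=\{0\}$, apply (6) with $N=\{\pm d/n:n\ge1\}$. The resulting $\Phi_y$ has domain $\{0\}$, so $\Phi_y\ge0$.

If $D\ne\{0\}$, define for $y\in K^*$
$$\beta(y)=\lim_{s\downarrow0}\frac{y(f(-sd))}{s}=\inf_{s>0,\ -sd\in D}\frac{y(f(-sd))}{s}\in[-\infty,+\infty).$$
This is the derivative of $\Phi_y$ at $0$ in the direction $-d$. The function $\beta$ is additive, positively homogeneous and upper semicontinuous, and $\beta(z^*)\ge0$.

If $\beta\ge0$ on $K^*$, apply (6) with $N=\{d/n:n\ge1\}$. Then $\Phi_y(sd)=+\infty$ for $s>0$ and $\Phi_y(sd)\ge0$ for $s\le0$, as required.

Otherwise $\beta(y_1)<0$ for some $y_1\in K^*$. By dominated convergence, the pointwise minima $y_1\wedge nz^*$ tend to $y_1$ in norm. So $y_2=y_1\wedge nz^*$ satisfies $\beta(y_2)<0$ for some $n$. The identity
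$$\beta(y_2)+\beta(nz^*-y_2)=n\beta(z^*)\ge0$$
shows that $\beta(y_2)$ is finite. Choose $t\ge0$ such that $y=z^*+ty_2\in K^\#$ satisfies $\beta(y)=0$. The convex function $s\mapsto\Phi_y(sd)$ has left derivative $0$ at the origin, so it attains its minimum there. Thus $\Phi_y\ge0$. ∎

We finish with explicit data for which no fixed representation exists, together with a common representation.

**Example 1.** Let $X=\mathbb R^3$, and let $Z=\ell^2$ have unit vectors $u_0,u_1,\dots$. Define $f_1$ and $f_2$ by (3) with $k_0=u_0$, $k_j=ju_j$ and $\delta_j=2^{-j}$. The functionals
$$y_0^*=\sum_{j\ge1}\frac{u_j}{j},\qquad z^*=u_0+\sum_{j\ge1}\frac{u_j}{j2^j}$$
satisfy the requirements of Case 1 in the proof of Theorem 3. Hence $0\in\partial^p(f_1+f_2)(0)$, and $A=0$ has no fixed representation at $0$.

Now put $z_n^*=z^*+u_n/n$. Using $\sum_j2^{-j}=1$ and $\sum_jj2^{-j}=2$, we find, on the respective domains,
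$$z_n^*(f_1(r,s,t))\ge2s-(n+2)t,\qquad z_n^*(f_2(r,s,0))\ge-2s-2^{-n}.$$
Therefore
$$(0,2,-n-2)\in\partial(z_n^*\circ f_1)(0),\qquad(0,-2,n+2)\in\partial_{2^{-n}}(z_n^*\circ f_2)(0).$$
These two vectors add up to zero and $\|z_n^*-z^*\|=1/n$, so they give a common representation of $A=0$.
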